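\documentclass[a4paper,12pt]{amsart}

\usepackage{natbib,amssymb,float}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\def\ci{\!\perp\!}
\def\nci{\!\not\perp\!}
\def\ra{\rightarrow}
\def\la{\leftarrow}
\def\I{\mathcal{I}}
\def\J{\mathcal{J}}

\begin{document}

\title[]{AMP Chain Graphs with Hidden Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We describe a family of graphs over the observed nodes that represents exactly the independence models obtained from AMP chain graphs by marginalization and conditioning. We then prove that these models admit no theory like that of maximal ancestral graphs, whatever graphs are used to represent them.

First, marginalizing out two nodes of an AMP chain graph can give a model over $n$ nodes that cannot be specified by fewer than $2^{n/4-1}$ conditional independence statements, even for Gaussian distributions. Hence, no family of models that contains the AMP chain graphs and is closed under marginalization has a pairwise or local Markov property of polynomial size. Second, with a single hidden node, it is NP-complete to decide whether two observed nodes can be separated, and coNP-complete to decide Markov equivalence. Third, learning the adjacencies of a marginal model takes $2^{\Omega(n)}$ independence tests, even when the degree is bounded. For directed acyclic graphs with any number of latent and selection variables, all three tasks have polynomial solutions.
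\end{abstract}

\maketitle

\section{Introduction}

Chain graphs (CGs) combine directed and undirected edges, and they have several interpretations as independence models \citep{Drton2009}. Under the AMP interpretation \citep{AMP2001,Levitz2001}, a Gaussian CG model is a system of regressions whose errors form a Markov network. Since some variables usually go unobserved, one wants to know what such a model implies for the remaining ones. For directed and acyclic graphs (DAGs), maximal ancestral graphs (MAGs) give a satisfactory answer \citep{RS2002}. They are closed under marginalization and conditioning, they have a pairwise Markov property, their Markov equivalence is decidable in polynomial time, and they can be learned from polynomially many tests when their degree is bounded.

\citet{Pena2014} started the corresponding theory for AMP CGs with two families. Marginal AMP (MAMP) CGs have a pairwise Markov property and a simple characterization of Markov equivalence, but they are not closed under marginalization. Error MAMP (EMAMP) CGs are closed under marginalization, but neither of the other two results is given for them. Closure under conditioning is left open. The natural goal is one family with all these features.

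In this paper, we identify the closure of AMP CGs under marginalization and conditioning, and we prove that the goal just stated cannot be reached. The obstruction lies in the independence models themselves, so it applies to every choice of edge types and separation criterion. Our two exponential lower bounds need no assumption from complexity theory.

Section \ref{sec:pre} fixes the notation. Section \ref{sec:hamp} introduces hidden AMP graphs and shows that they represent exactly the closure. Section \ref{sec:markov} proves that Markov properties for marginals of AMP CGs may need exponentially many statements, that the Gaussian models may be singular, and that Markov equivalence is coNP-complete. Section \ref{sec:learning} proves the lower bound for learning sparse models. Section \ref{sec:discussion} relates these results to earlier work. All the proofs are in the appendix.

\section{Preliminaries}\label{sec:pre}

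Graphs and probability distributions are defined over a finite set $V$. We identify a node with the singleton that contains it, and we write $[k]=\{1,\ldots,k\}$.

Each end of an edge carries one of three marks: $h$ (head), $t$ (tail) or $u$ (undirected). A \emph{port} $A^a$ is a node $A$ together with a mark $a$. A \emph{marked graph} is a set of edges $A^a \sim B^b$, each of which is an unordered pair of ports. We allow several edges between two nodes, and we allow $A=B$. A port is \emph{looped} if it is joined to itself. We abbreviate $A^t \sim B^h$ as $A \ra B$, and $A^u \sim B^u$ as $A - B$. In the former case, $A$ is a parent of $B$ and $B$ is a child of $A$. The set $An_G(X)$ consists of $X$ and all the nodes with a directed path to $X$ in $G$.

An \emph{AMP CG} has only directed and undirected edges between distinct nodes, at most one per pair, and no semidirected cycle. The last condition means that the nodes can be arranged in a sequence of blocks so that undirected edges stay within a block and directed edges point to a later block.

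A \emph{route} from the port $V_0^{a_0}$ to the port $V_m^{b_m}$ is a sequence of $m \geq 1$ edges
\[
V_0^{a_0} \sim V_1^{b_1}, \quad V_1^{a_1} \sim V_2^{b_2}, \quad \ldots, \quad V_{m-1}^{a_{m-1}} \sim V_m^{b_m}.
\]
Nodes and edges may be repeated, including the end nodes $V_0$ and $V_m$. For $0<r<m$, the inner occurrence $V_r$ is \emph{triplex} if $\{b_r,a_r\}$ equals $\{h\}$ or $\{h,u\}$. The route is \emph{$Z$-open} when
\begin{itemize}
\item every triplex occurrence is of a node in $Z$, and
\item every other inner occurrence is of a node outside $Z$.
\end{itemize}
For disjoint sets $X$, $Y$ and $Z$, we write $X \ci_G Y | Z$ if $G$ has no $Z$-open route between a node in $X$ and a node in $Y$. These statements form the independence model $I(G)$. For AMP CGs, this criterion agrees with the usual one based on paths \citep[Theorem 2]{Pena2016}.

Let $L$ and $S$ be disjoint subsets of $V$, and call the nodes in $V \setminus (L \cup S)$ \emph{observed}. The model $[I(G)]_L^S$ consists of the statements $X \ci Y | Z$ over the observed nodes such that $X \ci_G Y | Z \cup S$. When $S=\emptyset$, we write $[I(G)]_L$ and call it a \emph{marginal} of $G$. Two nodes $\alpha$ and $\beta$ are \emph{separable} in a model if it contains $\alpha \ci \beta | Z$ for some $Z$. The \emph{degree} of a model is the largest number of nodes that are inseparable from a single node. A statement $X \ci Y | Z$ \emph{splits} two nodes if one is in $X$ and the other in $Y$.

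A \emph{compositional graphoid} is a model that is closed under the following rules:
\begin{itemize}
\item Symmetry: $X \ci Y | Z \Rightarrow Y \ci X | Z$.
\item Decomposition: $X \ci Y \cup W | Z \Rightarrow X \ci Y | Z$.
\item Weak union: $X \ci Y \cup W | Z \Rightarrow X \ci Y | Z \cup W$.
\item Contraction: $X \ci Y | Z \cup W \land X \ci W | Z \Rightarrow X \ci Y \cup W | Z$.
\item Intersection: $X \ci Y | Z \cup W \land X \ci W | Z \cup Y \Rightarrow X \ci Y \cup W | Z$.
\item Composition: $X \ci Y | Z \land X \ci W | Z \Rightarrow X \ci Y \cup W | Z$.
\end{itemize}

A distribution is \emph{faithful} to a model if its conditional independencies are exactly the statements in the model. We use three known facts. The independencies of a regular Gaussian distribution form a compositional graphoid \citep[Chapter 2]{Studeny2005}. Every AMP CG has a faithful regular Gaussian distribution \citep[Theorem 6.1]{Levitz2001}. Finally, a linear Gaussian system over a DAG is faithful to the DAG for Lebesgue almost all coefficients and error variances \citep[Theorem 3.2]{SGS2000}.

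\section{Hidden AMP Graphs}\label{sec:hamp}

We say that an edge of a marked graph is \emph{supported} if each of its ports is looped or has the mark $u$. A marked graph is a \emph{hidden AMP (HAMP) graph} if
\begin{itemize}
\item[{\bf H1}.] every unsupported edge is a directed edge between distinct nodes, and
\item[{\bf H2}.] the unsupported edges form no directed cycle.
\end{itemize}
Every AMP CG is a HAMP graph, because its undirected edges are supported. Intuitively, a loop at $A^h$ records that $A$ has a hidden cause, and a loop at $A^t$ records that $A$ influences the selection of the sample.

Given a marked graph $H$ and disjoint sets of nodes $L$ and $S$, we define a marked graph $[H]_L^S$ over the observed nodes. It contains $A^a \sim B^b$ iff $H$ has an $S$-open route from $A^a$ to $B^b$ whose inner nodes all belong to $L \cup S$. The existence of such a route is a reachability question about ports, so $[H]_L^S$ can be computed in polynomial time.

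\begin{theorem}\label{the:closed}
If $H$ is a HAMP graph, then so is $[H]_L^S$. Moreover, $I([H]_L^S)=[I(H)]_L^S$.
\end{theorem}

\begin{example}
Consider the AMP CG that consists of $C - D - E \ra F \la I - J - K$, $A \ra D$ and $B \ra J$. \citet[Example 2]{Pena2014} shows that no MAMP CG represents the result of marginalizing out $E$ and $I$. The HAMP graph that represents it keeps the edges between observed nodes, and adds $D^u \sim F^h$, $J^u \sim F^h$ and loops at $F^h$, $D^u$ and $J^u$.
\end{example}

The next theorem shows that HAMP graphs represent no more models than closure requires.

\begin{theorem}\label{the:exact}
An independence model equals $I(H)$ for some HAMP graph $H$ iff it equals $[I(G)]_L^S$ for some AMP CG $G$ and disjoint sets $L$ and $S$. If the model has $n$ nodes, then one can take $|L \cup S|=O(n^2)$.
\end{theorem}

\begin{corollary}\label{cor:faithful}
Every HAMP graph $H$ has a faithful regular Gaussian distribution. In particular, $I(H)$ is a compositional graphoid.
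\end{corollary}

\section{Markov Properties}\label{sec:markov}

Pairwise and local Markov properties are short lists of statements that imply all the others. To cover every such list at once, we call a subset of a model $\I$ a \emph{Gaussian base} of $\I$ if every regular Gaussian distribution that satisfies the subset satisfies all of $\I$. The statements in a base may involve sets of any size. This is a weak requirement: A subset is a Gaussian base whenever it implies $\I$ for all distributions, for all strictly positive densities, or for all compositional graphoids. Nothing is lost by considering only subsets of $\I$ since, by Corollary \ref{cor:faithful}, the models of interest imply no other statement.

Every MAMP CG over $n$ nodes has a Gaussian base of size $O(n^2)$ \citep[Theorems 5 and 6]{Pena2014}. The same is true of every MAG and, thus, of every DAG under marginalization and conditioning \citep{SL2014}.

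Marginals of AMP CGs behave differently for the following reason. To block a route at $-\,W\,-$, one must condition on $W$ and also on all its parents. Conditioning on those parents may open other routes. When there are several places to block, the choices interact like the variables in a Boolean formula.

Specifically, let $\varphi$ be a formula in conjunctive normal form over $x_1, \ldots, x_k$, with no empty clause. We construct a graph $G_\varphi$ as follows. The \emph{literal nodes} $T_i$ and $\overline{T}_i$ stand for $x_i$ and $\neg x_i$.

\begin{table}[H]
\centering
\begin{tabular}{ll}
1 & Start with the edges $K \ra P$ and $M \ra Q$\\
2 & Add a node $A$ with parents $K$, $P$ and $Q$\\
3 & Add a node $B$ with parents $M$, $P$ and $Q$\\
4 & For each $i \in [k]$, add $K \ra T_i - \overline{T}_i \la M$\\
5 & For each clause, with literal nodes $N_1, \ldots, N_m$\\
6 & \hspace{0.3cm} Add a path $P - W_1 - \ldots - W_m - Q$ through new nodes\\
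7 & \hspace{0.3cm} Add the edge $N_j \ra W_j$ for each $j \in [m]$\\
\end{tabular}
\end{table}

This is an AMP CG. Its successive blocks are $\{K,M\}$, the literal nodes, the nodes on the paths in line 6, and $\{A,B\}$. We are particularly interested in
\[
\psi_k=(x_1 \lor \neg x_1) \land \ldots \land (x_k \lor \neg x_k),
\]
for which the graph has $4k+6$ nodes. Figure \ref{fig:psi} shows the case $k=1$.

\begin{figure}
\centering
\begin{tikzpicture}[inner sep=1mm,xscale=1.3]
\node at (0,0) (K) {$K$};
\node at (5,0) (M) {$M$};
\node at (2,-0.8) (T) {$T_1$};
\node at (3,-0.8) (F) {$\overline{T}_1$};
\node at (1,-2) (P) {$P$};
\node at (2,-2) (W) {$W_1$};
\node at (3,-2) (X) {$W_2$};
\node at (4,-2) (Q) {$Q$};
\node at (0,-3.8) (A) {$A$};
\node at (5,-3.8) (B) {$B$};
\path[->] (K) edge (T) (K) edge (P) (K) edge (A);
\path[->] (M) edge (F) (M) edge (Q) (M) edge (B);
\path[->] (T) edge (W) (F) edge (X);
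\path[->] (P) edge (A) (P) edge (B) (Q) edge (A) (Q) edge (B);
\path[-] (T) edge (F) (P) edge (W) (W) edge (X) (X) edge (Q);
\end{tikzpicture}
\caption{The AMP CG $G_{\psi_1}$.}\label{fig:psi}
\end{figure}

We identify a truth assignment with the set $\sigma \subseteq [k]$ of indices of its true variables. Let $Z_\sigma$ consist of $P$, $Q$, the nodes of the literals that $\sigma$ makes true, and the children of these literal nodes.

\begin{lemma}\label{lem:formula}
The following hold in $G_\varphi$.
\begin{itemize}
\item[(i)] If $\sigma$ satisfies $\varphi$, then $A \ci M \cup B | Z_\sigma$.
\item[(ii)] If $A \ci M | Z$ and $K \notin Z$, then $Z$ contains a literal node of every clause, and it contains at most one of $T_i$ and $\overline{T}_i$ for every $i$.
\item[(iii)] If $\varphi=\psi_k$, then $\{A,B\}$ is the only pair among $A, T_1, \ldots, T_k, B$ that is separable in $[I(G_\varphi)]_{\{K,M\}}$.
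\end{itemize}
\end{lemma}

In $G_{\psi_k}$, the nodes $A$ and $B$ thus have $2^k$ separators $Z_\sigma$. Having many separators is common, also in DAGs. What is new here is that each of them needs its own statement in any base.

\begin{theorem}\label{the:base}
Let $\I_k=[I(G_{\psi_k})]_{\{K,M\}}$, which is a model over $n=4k+4$ nodes. Every Gaussian base of $\I_k$ has at least $2^k=2^{n/4-1}$ statements.
\end{theorem}

The statements about pairs of single nodes always form a Gaussian base, by composition. There are fewer than $n^2 2^n$ of them, so the bound is optimal up to the constant in the exponent. If the implication is to follow from the compositional graphoid rules, as it does for MAMP CGs, then one hidden node is enough.

\begin{theorem}\label{the:graphoid}
Let $\J_k=[I(G_{\psi_k})]_{K}$, which is a model over $4k+5$ nodes. Every set of statements whose compositional graphoid closure is $\J_k$ has at least $2^k$ elements.
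\end{theorem}

Theorem \ref{the:base} has the following immediate consequence.

\begin{corollary}\label{cor:impossible}
No family of independence models has all three of these properties: It contains the models of all AMP CGs, it is closed under marginalization, and its members over $n$ nodes have Gaussian bases of size $2^{o(n)}$.
\end{corollary}

The Gaussian models of AMP CGs and of MAGs are smooth \citep{AMP2001,RS2002}. This property is lost as well, already with eight observed nodes.

\begin{theorem}\label{the:singular}
For every $k \geq 1$, the set of positive definite covariance matrices that satisfy $\I_k$ is not a $C^1$ submanifold in any neighborhood of the identity matrix.
\end{theorem}

\subsection{Markov Equivalence}

Without hidden nodes, two nodes of an AMP CG are separable iff they are not adjacent, and two AMP CGs represent the same model iff their adjacencies and triplexes agree \citep{AMP2001}. Both facts extend to MAMP CGs \citep[Theorems 5 and 7]{Pena2014}. Unless P $=$ NP, neither has an efficiently checkable analogue once a single arbitrary confounder is hidden.

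\begin{theorem}\label{the:hard}
The following hold even if every edge at the node $K$ points away from it.
\begin{itemize}
\item[(i)] Given an AMP CG $G$, a node $K$ and two other nodes, it is NP-complete to decide whether these two are separable in $[I(G)]_K$.
\item[(ii)] Given AMP CGs $G$ and $G'$ over the same nodes and a node $K$, it is coNP-complete to decide whether $[I(G)]_K=[I(G')]_K$. This remains so when $G$ and $G'$ differ in one edge.
\end{itemize}
\end{theorem}

Consequently, Markov equivalence is coNP-hard in any family of graphs in which marginals of AMP CGs can be constructed in polynomial time. This includes HAMP graphs. It also includes EMAMP CGs, compared after marginalizing out their error nodes \citep[Theorems 8 and 9]{Pena2014}. One could instead insist, as for MAGs, that two nodes be adjacent exactly when they are inseparable. By part (i), constructing the graph is then NP-hard.

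\section{Learning Sparse Models}\label{sec:learning}

A constraint based learning algorithm accesses a model through \emph{tests}. Each test reveals, without error, whether a chosen statement $X \ci Y | Z$ is in the model. If the model comes from a DAG by marginalization and conditioning, has $n$ nodes and has degree at most $d$, then $O(n^{2(d+2)})$ tests determine it \citep{Claassen2013}. For AMP CGs, exponentially many tests may be needed to decide a single adjacency, even without selection bias and with unlimited computation.

\begin{theorem}\label{the:learning}
For every $k \geq 1$, there are models $\I_*$ and $\I_\sigma$, $\sigma \subseteq [k]$, over the same $n=8k$ nodes, and two nodes $A$ and $B$, such that:
\begin{itemize}
\item[(i)] Each model is a marginal of an AMP CG and has degree at most $41$.
\item[(ii)] $A$ and $B$ are separable in every $\I_\sigma$ but not in $\I_*$.
\item[(iii)] Every test distinguishes $\I_*$ from at most one $\I_\sigma$.
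\end{itemize}
Hence, a deterministic algorithm that decides on these models whether $A$ and $B$ are separable needs at least $2^{n/8}$ tests on $\I_*$. A randomized algorithm with error probability at most $1/3$ needs at least $2^{n/8}/3$ tests on $\I_*$ in expectation.
\end{theorem}

We now describe the graphs. Their hidden nodes are $K_i$ and $M_i$ for $i \in [k]$, which we call \emph{$K$-hubs} and \emph{$M$-hubs}. All the graphs share the following edges.

\begin{table}[H]
\centering
\begin{tabular}{ll}
1 & For each $i \in [k]$\\
2 & \hspace{0.3cm} $K_i \ra P_i - W_i - Q_i \la M_i$\\
3 & \hspace{0.3cm} $K_i \ra C_i \ra D_i \la M_i$ and $K_i \ra R_i \la C_i$\\
4 & For each $i$ with $2 \leq i \leq k$\\
5 & \hspace{0.3cm} $K_{i-1} \ra E_i \la K_i$ and $M_{i-1} \ra F_i \la M_i$\\
6 & \hspace{0.3cm} $W_{i-1} \la E_i \ra W_i$ and $W_{i-1} \la F_i \ra W_i$\\
7 & \hspace{0.3cm} $P_i \ra Q_{i-1}$, $Q_i \ra P_{i-1}$ and $D_{i-1} \ra C_i$\\
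8 & $P_1 \ra C_1$, $Q_1 \ra C_1$ and $P_1 \ra D_1$\\
9 & $K_k \ra A \la D_k$ and $M_k \ra B \la D_k$\\
\end{tabular}
\end{table}

In addition, the graph $G_\sigma$ has $R_i \ra D_i$ for $i \in \sigma$, and $M_i \ra R_i$ for $i \notin \sigma$. The graph $G_*$ has both edges for all $i$. These are AMP CGs. Their blocks are first the hubs, then the nodes $E_i$ and $F_i$, then $\{P_i,W_i,Q_i\}$ for $i=k, \ldots, 1$, and finally the singletons $C_1, R_1, D_1, \ldots, C_k, R_k, D_k, A, B$. Marginalizing out the hubs gives $\I_\sigma$ and $\I_*$. Let $Z^\sigma$ consist of all the observed nodes except $A$, $B$ and the nodes $R_i$ with $i \notin \sigma$.

One may picture a ladder with the $K$-hubs on one side and the $M$-hubs on the other, where the $i$-th rung holds one bit of $\sigma$. A learner would like to cut the ladder and examine the rungs one at a time. However, cutting it means not conditioning on some $E_i$ or $F_i$. This opens a route across the ladder through $W_i$, which masks the bits. The following lemma states that only a correct guess of all the bits is informative.

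\begin{lemma}\label{lem:secret}
If a statement $\alpha \ci \beta | Z$ about two nodes is in $\I_\sigma$ but not in $\I_*$, then $\{\alpha,\beta\}=\{A,B\}$ and $Z=Z^\sigma$.
\end{lemma}

\section{Discussion}\label{sec:discussion}

We have shown that HAMP graphs represent exactly the closure of AMP CGs under marginalization and conditioning. Each model in the closure is therefore described by $O(n^2)$ bits, and each separation can be checked in polynomial time. Nevertheless, specifying or learning such a model through independence statements may take exponentially many of them, and comparing two models is coNP-complete. The division of labor between MAMP and EMAMP CGs in \citet{Pena2014} is thus unavoidable. We do not know whether one hidden node can force Gaussian bases of exponential size, and we have not tried to optimize the constants.

The definition of $[H]_L^S$ adapts the latent projection of \citet{VP1990} and the route based treatment of MC graphs by \citet{Koster2002}. Our contribution in Section \ref{sec:hamp} is the extension to three marks and the conditions H1 and H2, which single out the closure exactly. The alternative acyclic directed mixed graphs of \citet{Pena2016} are HAMP graphs. Hence, by Theorem \ref{the:exact}, their models come from AMP CGs by marginalization and conditioning, although the graphs may have semidirected cycles. That paper observes that non-adjacent nodes in those graphs may be inseparable, and it gives ordered Markov properties that range over subsets of nodes. It proves no lower bound.

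For the LWF interpretation of CGs, the situation resembles that of DAGs. \citet{Sadeghi2016} gives closed families, and \citet{LS2018} prove a pairwise Markov property for them. \citet{MS2026} study Markov equivalence and learning for mixed graphs in which non-adjacent nodes are separable. \citet{LS2018} also cover AMP CGs in their global Markov property, but they leave them out of the pairwise one because of the technical difficulty. Corollary \ref{cor:impossible} shows that no unification that is closed under marginalization can include them while keeping one statement per pair of nodes. Concerning smoothness, \citet{Drton2009} found singularities in discrete AMP CG models without hidden nodes. Theorem \ref{the:singular} concerns the Gaussian case, where singularities require hidden nodes.

Markov equivalence is known to be coNP-complete for local independence graphs, which describe stochastic processes through an asymmetric separation criterion \citep{MH2022,Mogensen2023}. The device of comparing a graph with itself plus one edge appears in that line of work too. Theorem \ref{the:hard} locates the same complexity in ordinary conditional independence, with an acyclic graph and one hidden node.

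Finally, \citet[Problem 3]{Javidian2020} propose a polynomial time algorithm for finding a separator within a given set of nodes of an AMP CG. Theorem \ref{the:hard} shows that this problem is NP-hard. The discrepancy comes from their Theorem 6 (arXiv version), which reduces the search for minimal separators to the augmented graph of the anterior set of the two nodes. Figure \ref{fig:psi} is a counterexample to that reduction. For the nodes $A$ and $M$, the augmented graph contains $A - K - M$, due to $K \ra A$ and $K \ra T_1 - \overline{T}_1 \la M$. So every separator in it contains $K$. However, $\{P,Q,T_1,W_1\}$ separates $A$ from $M$ in the CG by Lemma \ref{lem:formula}.

\section*{Appendix: Proofs}

\begin{proof}[{\bf Proof of Theorem \ref{the:closed}}]
Let $Z$ be a set of observed nodes. Cut a $(Z \cup S)$-open route between observed nodes in $H$ at every inner occurrence of an observed node. Each piece is $S$-open and has its inner nodes in $L \cup S$, so it gives an edge of $[H]_L^S$ with the same end ports. These edges form a $Z$-open route. Conversely, expanding each edge of a $Z$-open route in $[H]_L^S$ into a route that defines it gives a $(Z \cup S)$-open route in $H$. Hence, $I([H]_L^S)=[I(H)]_L^S$.

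Now, let $\Delta$ be the DAG formed by the unsupported edges of $H$. Take an unsupported edge of $[H]_L^S$ and a route $\rho$ that defines it, written as in Section \ref{sec:pre}. After reversing $\rho$ if necessary, $a_0 \neq u$ and $V_0^{a_0}$ is not looped in $[H]_L^S$. Then, $V_0^{a_0}$ is not looped in $H$ either, so the first edge of $\rho$ is unsupported.

Consider any $0<r<m$. The port $V_r^{a_r}$ is not looped in $H$. Otherwise, we could follow $\rho$ to $V_r$, traverse the loop and retrace our steps. The two middle occurrences of $V_r$ would both have the marks $\{b_r,a_r\}$, so this route would be $S$-open and $V_0^{a_0}$ would be looped in $[H]_L^S$. For the same reason, the route that follows $\rho$ to $V_r$ and turns back immediately is not $S$-open. Its middle occurrence has the marks $\{b_r\}$. Since $\rho$ itself is $S$-open, only two cases remain:
\begin{itemize}
\item $V_r \in L$, $b_r=h$ and $a_r=t$, or
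\item $V_r \in S$, $b_r=u$ and $a_r=h$.
\end{itemize}
In both cases $a_r \neq u$, so the edge by which $\rho$ leaves $V_r$ is unsupported.

Therefore, all the edges of $\rho$ belong to $\Delta$. In particular, $\rho$ has no mark $u$, which excludes the second case. Then, $\rho$ or its reverse is a directed path in $\Delta$. So every unsupported edge of $[H]_L^S$ is a directed edge from a node to one of its proper descendants in $\Delta$. This proves H1 and H2.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{the:exact}}]
The ``if'' part follows from Theorem \ref{the:closed}. For the ``only if'' part, let $H$ be a HAMP graph. Start with the DAG $\Delta$ of its unsupported edges. For each supported edge $e$, add a new node $L_e$ and attach it to each distinct port $A^a$ of $e$ by
\[
L_e \ra A \;\text{ if } a=h, \qquad L_e \ra S' \la A \;\text{ if } a=t, \qquad L_e \ra S' - A \;\text{ if } a=u.
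\]
Here, $S'$ is a new node each time. Call the result $G$. Let $L$ consist of the nodes $L_e$, and $S$ of the other new nodes. Since $H$ has at most $\binom{3n+1}{2}$ edges, $|L \cup S|=O(n^2)$.

The graph $G$ is an AMP CG. Its first block is $L$. Next come the nodes of $\Delta$ in a topological order, each in a block with its undirected neighbors. The remaining nodes of $S$ form the last block.

A route of length at least two between observed nodes, with all its inner nodes in $L \cup S$, stays within the nodes added for one edge $e$. So it joins two ports of $e$, possibly equal. Conversely, any two ports of $e$, equal or not, are joined by an $S$-open route through $L_e$. Thus, $[G]_L^S$ is $H$ together with loops at all the ports of the supported edges. The loops at ports with the mark $h$ or $t$ were already in $H$.

It remains to see that loops $A^u \sim A^u$ do not affect the separations. Suppose that a $Z$-open route between distinct nodes traverses such a loop. If the loop is its first or last edge, then we simply delete it. Otherwise, the route has consecutive inner occurrences of $A$ with the marks $\{b,u\}$ and $\{u,a\}$. If $A \in Z$, then $a=b=h$. If $A \notin Z$, then neither $a$ nor $b$ is $h$. In both cases, deleting the loop leaves a $Z$-open route. Hence, $I(H)=I([G]_L^S)=[I(G)]_L^S$.
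\end{proof}

\begin{proof}[{\bf Proof of Corollary \ref{cor:faithful}}]
Write $I(H)=[I(G)]_L^S$ as in Theorem \ref{the:exact}. Take a regular Gaussian distribution that is faithful to $G$, condition on any value of $S$, and marginalize out $L$. The result is regular Gaussian. It is faithful to $I(H)$ because Gaussian conditional covariances do not depend on the conditioning value.
\end{proof}

The remaining proofs use two observations about a $Z$-open route in an AMP CG whose end nodes are outside $Z$.
\begin{itemize}
\item[{\bf O1}.] The route uses no edge $U \ra U'$ with $U \in Z$, because an occurrence with a tail is not triplex.
\item[{\bf O2}.] The route uses no edge $U \ra U'$ where $U'$ has no children, is outside $Z$ and is not an end node, because the occurrence of $U'$ would be triplex.
\end{itemize}

\begin{proof}[{\bf Proof of Lemma \ref{lem:formula}}]
(i) Suppose that there is a $Z_\sigma$-open route from $A$ to $M$ or $B$. By O1, it uses no directed edge out of $P$, $Q$ or a true literal node. By O2, it uses no directed edge out of a false literal node. So all its directed edges come out of $K$ or $M$. The route then starts with $A \la K$, and it ends at $M$ or with $M \ra B$. Hence, it has a subroute from $K$ to $M$ in which neither is an inner node. This subroute has the form
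\[
K \ra U_1 - \ldots - U_m \la M,
\]
with $U_1, U_m \in Z_\sigma$ and $U_2, \ldots, U_{m-1} \notin Z_\sigma$. The only possibilities for $(U_1,U_m)$ are $(T_i,\overline{T}_i)$ and $(P,Q)$. The first is impossible, because $Z_\sigma$ contains only one of these two nodes. In the second, the subroute passes through all the nodes $W_j$ of some clause. One of them is in $Z_\sigma$ because $\sigma$ satisfies the clause, which is a contradiction.

For the other two parts, note the following. If no literal node of some clause is in $Z$, then there is a $Z$-open route from $P^u$ to $Q^u$. To get it, take the path of the clause and replace each $W_j \in Z$ with $W_j \la N_j \ra W_j$. We write this route as $P \cdots Q$.

(ii) If $T_i, \overline{T}_i \in Z$, then $A \la K \ra T_i - \overline{T}_i \la M$ is $Z$-open, which is impossible. Moreover, $Q \in Z$ because of $A \la Q \la M$. Suppose that some clause has no literal node in $Z$. If $P \notin Z$, then $A \la P \cdots Q \la M$ is $Z$-open. If $P \in Z$, then $A \la K \ra P \cdots Q \la M$ is $Z$-open. Either case is a contradiction.

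(iii) The pair $\{A,B\}$ is separable by (i). Any two of $A, T_1, \ldots, T_k$ are inseparable, because they share the hidden parent $K$. Now, let $Z$ be a set of observed nodes with $T_i, B \notin Z$. We exhibit a $Z$-open route between $T_i$ and $B$.
\begin{description}
\item[Case 1] $\overline{T}_i \in Z$. Take $T_i - \overline{T}_i \la M \ra B$.
\item[Case 2] $P \notin Z$. Take $T_i \la K \ra P \ra B$.
\item[Case 3] $\overline{T}_i \notin Z$ and $P \in Z$. Then, the clause $x_i \lor \neg x_i$ has no literal node in $Z$. Take $T_i \la K \ra P \cdots Q \ra B$ if $Q \notin Z$, and $T_i \la K \ra P \cdots Q \la M \ra B$ if $Q \in Z$. \qedhere
\end{description}
\end{proof}

For a set $Z$ of nodes of $G_{\psi_k}$, let $\tau(Z)=\{i \in [k] : T_i \in Z\}$. Note that $\tau(Z_\sigma)=\sigma$.

\begin{lemma}\label{lem:witness}
For every $\sigma \subseteq [k]$, there are regular Gaussian distributions $p_\sigma$ over the nodes of $\I_k$, with covariance matrices arbitrarily close to the identity, such that
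\begin{itemize}
\item[(i)] $p_\sigma$ violates the statement $A \ci B | Z_\sigma$ of $\I_k$, and
\item[(ii)] every statement $X \ci Y | Z$ of $\I_k$ that $p_\sigma$ violates splits $A$ and $B$ and has $\tau(Z)=\sigma$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $T_0=A$ and $T_{k+1}=B$. Define a DAG $\Delta_\sigma$ over the nodes of $\I_k$ and new nodes $U_i$, $i \in \sigma$. For $0 \leq i \leq k$, it contains $T_i \la U_i \ra T_{i+1}$ if $i \in \sigma$, and $T_i \ra T_{i+1}$ otherwise. It has no other edges. So $\Delta_\sigma$ consists of a path from $A$ to $B$ and some isolated nodes. The colliders on the path are the nodes $T_i$ with $i \in \sigma$, and they have no children. Hence, for every set $Z$ of observed nodes other than $A$ and $B$,
\begin{equation}\label{eq:path}
A \nci_{\Delta_\sigma} B | Z \quad \text{iff} \quad \tau(Z)=\sigma.
\end{equation}

Choose a linear Gaussian system that is faithful to $\Delta_\sigma$. Since almost all systems are, we may take the coefficients arbitrarily close to $0$ and the error variances arbitrarily close to $1$. Let $p_\sigma$ be its marginal over the nodes of $\I_k$. Every assignment satisfies $\psi_k$, so $A \ci B | Z_\sigma$ is in $\I_k$ by Lemma \ref{lem:formula}(i). It fails in $p_\sigma$ by (\ref{eq:path}).

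Suppose that $X \ci Y | Z$ is in $\I_k$ and fails in $p_\sigma$. Then, $\alpha \nci_{\Delta_\sigma} \beta | Z$ for some $\alpha \in X$ and $\beta \in Y$. Neither node is isolated in $\Delta_\sigma$, so both are among $A, T_1, \ldots, T_k, B$. As $\alpha \ci \beta | Z$ is in $\I_k$, Lemma \ref{lem:formula}(iii) gives $\{\alpha,\beta\}=\{A,B\}$. Then, $\tau(Z)=\sigma$ by (\ref{eq:path}).
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{the:base}}]
For each $\sigma \subseteq [k]$, the distribution $p_\sigma$ in Lemma \ref{lem:witness} does not satisfy $\I_k$. So it violates some statement $X \ci Y | Z$ of the base, and this statement has $\tau(Z)=\sigma$. Different sets $\sigma$ therefore give different statements.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{the:graphoid}}]
Let $\J_{k,\sigma}$ be the set of statements $X \ci Y | Z$ in $\J_k$ that split $A$ and $M$ and have $\tau(Z)=\sigma$. These $2^k$ sets are disjoint, and they are non-empty by Lemma \ref{lem:formula}(i). By Lemma \ref{lem:formula}(ii), every observed set that separates $A$ from $M$ contains exactly one of $T_i$ and $\overline{T}_i$ for each $i$. Hence, two such sets $Z \subseteq Z'$ have $\tau(Z)=\tau(Z')$.

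Each of the six rules has the following property. If its conclusion splits two nodes, then one of its premises splits them too and has a conditioning set that contains, or is contained in, that of the conclusion. So if the premises are in $\J_k$ and the conclusion is in $\J_{k,\sigma}$, then some premise is in $\J_{k,\sigma}$. By induction on the length of a derivation, any set whose closure is $\J_k$ meets every $\J_{k,\sigma}$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{the:singular}}]
Let $\mathcal{M}$ be the set in the theorem, let $n=4k+4$, and let $d$ be the number of inseparable pairs in $\I_k$. For each separable pair $\{\alpha,\beta\}$, choose one statement $\alpha \ci \beta | Z$ in $\I_k$. Let $\mathcal{N} \supseteq \mathcal{M}$ be the set of positive definite matrices $\Sigma$ that satisfy the chosen statements, that is,
\[
\Sigma_{\alpha,\beta}-\Sigma_{\alpha,Z}(\Sigma_{Z,Z})^{-1}\Sigma_{Z,\beta}=0.
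\]
At the identity, the left-hand side has the differential $\mathrm{d}\Sigma_{\alpha,\beta}$. These differentials are linearly independent, so $\mathcal{N}$ is a manifold of dimension $n+d$ near the identity.

A small change in one diagonal entry of the identity gives a matrix in $\mathcal{M}$. So does a small change in the entry of one inseparable pair, because the resulting distribution violates only statements that split this pair. Suppose that $\mathcal{M}$ is a $C^1$ submanifold near the identity. Then, its dimension is at least $n+d$. Since $\mathcal{M} \subseteq \mathcal{N}$, the two sets coincide near the identity.

Let $A \ci B | Z$ be the statement chosen for $\{A,B\}$, and take $\sigma \neq \tau(Z)$. By Lemma \ref{lem:witness}, the covariance matrix of $p_\sigma$ is in $\mathcal{N} \setminus \mathcal{M}$, and it can be arbitrarily close to the identity. This is a contradiction.
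\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{the:hard}}]
A given separation can be checked in polynomial time, by a search over the ports at which an open route can arrive. So a separator certifies separability, and a statement that is in only one of two models certifies that they differ. This proves membership in NP and coNP. For hardness, we reduce from satisfiability.

(i) By parts (i) and (ii) of Lemma \ref{lem:formula}, $A$ and $M$ are separable in $[I(G_\varphi)]_K$ iff $\varphi$ is satisfiable.

(ii) Let $G'$ be $G_\varphi$ with the edge $M \ra A$ added. It is an AMP CG with the same blocks. If $\varphi$ is satisfiable, then $A$ and $M$ are separable in $[I(G_\varphi)]_K$ but not in $[I(G')]_K$.

Suppose that $\varphi$ is unsatisfiable. Every route in $G_\varphi$ is a route in $G'$. Conversely, let $Z$ be a set of observed nodes, and let $\rho$ be a $Z$-open route in $G'$ between two observed nodes outside $Z$. Assume that $\rho$ uses $M \ra A$. Then, $M \notin Z$ by O1. Since $A$ and $M$ are inseparable in $[I(G_\varphi)]_K$, there is a $(Z \setminus A)$-open route from $M$ to $A$ in $G_\varphi$. Stop it at the first occurrence of $A$, so that it is $Z$-open. It runs from $M^t$ to $A^h$, because $M$ has only tails and $A$ has only heads. Substituting it, or its reverse, for each traversal of $M \ra A$ turns $\rho$ into a $Z$-open route in $G_\varphi$. Hence, the two marginals are equal.
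\end{proof}

Given distinct nodes $\alpha$ and $\beta$ outside a set $Z$ in an AMP CG $G$, we call a route \emph{almost open} if its triplex occurrences are in $An_G(Z \cup \alpha \cup \beta)$ and its other inner occurrences are outside $Z$. The following relaxation is familiar from DAGs.

\begin{lemma}\label{lem:almost}
If there is an almost open route from $\alpha$ to $\beta$, then $\alpha \nci_G \beta | Z$.
\end{lemma}

\begin{proof}
Take such a route with the fewest triplex occurrences outside $Z$. Suppose that it has one, of a node $U$. Take a shortest directed path from $U$ to $Z \cup \alpha \cup \beta$, possibly of length zero, and let $U'$ be its last node. No other node on the path is in $Z$. If $U' \in Z$, then replace the occurrence with $U \ra \ldots \ra U' \la \ldots \la U$. If $U'=\alpha$, then replace the part of the route before the occurrence with the reversed path. If $U'=\beta$, then replace the part after the occurrence with the path. In each case, we get an almost open route from $\alpha$ to $\beta$ with fewer triplex occurrences outside $Z$. This is a contradiction, so the route is $Z$-open.
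\end{proof}

\begin{proof}[{\bf Proof of Lemma \ref{lem:secret}}]
We have that $\alpha \ci_{G_\sigma} \beta | Z$, and that there is a $Z$-open route $\rho$ from $\alpha$ to $\beta$ in $G_*$. Let $\Gamma=An_{G_\sigma}(Z \cup \alpha \cup \beta)$. We say that two hubs are \emph{linked} if they are equal or joined by an almost open route in $G_\sigma$. Hubs are outside $Z$ and have only tails, so almost open routes can be concatenated at them. In particular, being linked is an equivalence relation. The proof has four parts.

{\bf Part 1.} We show that $C_1$ and all the nodes $P_i$ and $Q_i$ are in $\Gamma$.

Let $N$ consist of $A$, $B$ and all the nodes $C_i$, $D_i$ and $R_i$. In $G_*$, the set $N$ contains the children of its members, and it is incident to no undirected edge. Suppose that $N$ is disjoint from $Z \cup \alpha \cup \beta$. If $\rho$ entered $N$, it would arrive at a head. Since it has no triplex occurrence in $N$, it would then have to follow directed edges within $N$ and could never reach $\beta$. So $\rho$ avoids $N$. But every edge of $G_*$ that is not in $G_\sigma$ has an end in $N$. Then, $\rho$ is a route in $G_\sigma$, which is a contradiction.

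Thus, $N$ meets $Z \cup \alpha \cup \beta$. Since $C_1 \in An_{G_\sigma}(U)$ for every $U \in N$, we get $C_1 \in \Gamma$. All the nodes $P_i$ and $Q_i$ have a directed path to $C_1$, so they are in $\Gamma$ too.

{\bf Part 2.} We show that $K_i$ and $M_i$ are not linked for some $i$.

Assume the contrary. We transform $\rho$ into an almost open route in $G_\sigma$. The substitutions below apply in either direction of traversal.

For $i \in \sigma$, the edge missing from $G_\sigma$ is $M_i \ra R_i$. Replace it with an almost open route from $M_i$ to $K_i$ followed by $K_i \ra R_i$. For $i \notin \sigma$, the missing edge is $R_i \ra D_i$. At each occurrence of $R_i$ where $\rho$ uses this edge, proceed as follows:
\begin{itemize}
\item If the occurrence is an end of $\rho$, replace $R_i \ra D_i$ with $R_i \la M_i \ra D_i$.
\item Replace $C_i \ra R_i \ra D_i$ with $C_i \ra D_i$.
\item Replace $M_i \ra R_i \ra D_i$ with $M_i \ra D_i$.
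\item Replace $K_i \ra R_i \ra D_i$ with an almost open route from $K_i$ to $M_i$ followed by $M_i \ra D_i$.
\item Replace $D_i \la R_i \ra D_i$ with $D_i \la M_i \ra D_i$.
\end{itemize}
The list is exhaustive, because $R_i$ is adjacent only to $C_i$, $M_i$, $K_i$ and $D_i$. Every new piece is almost open in $G_\sigma$, and the marks at the surviving inner occurrences of $\rho$ are unchanged. By Lemma \ref{lem:almost}, the resulting route contradicts $\alpha \ci_{G_\sigma} \beta | Z$.

{\bf Part 3.} We show that all the nodes $W_i$, $E_i$ and $F_i$ are in $Z$, and that the equivalence classes of linked hubs are $\{K_1, \ldots, K_k\}$ and $\{M_1, \ldots, M_k\}$.

Let $i$ be such that $K_i$ and $M_i$ are not linked. By Part 1, the route $K_i \ra P_i - W_i - Q_i \la M_i$ would be almost open if $W_i \notin Z$. So $W_i \in Z$. If $W_i$ had a parent $U \notin Z$, then replacing $W_i$ with $W_i \la U \ra W_i$ would make the route almost open. So all the parents of $W_i$ are in $Z$. By the edges in line 5, $K_i$ is then linked to $K_j$, and $M_i$ to $M_j$, for each $j \in [k]$ with $|i-j|=1$. It follows that $K_j$ and $M_j$ are not linked either. Starting from the index in Part 2 and repeating this argument proves the claim.

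Part 3 has the following consequence.
\begin{itemize}
\item[($\ast$)] Let $U \ra U'$ be an edge of $G_\sigma$ with $U' \in \Gamma$. If one of these two nodes is a child of a $K$-hub and the other is a child of an $M$-hub, then $U \in Z$.
\end{itemize}
Otherwise, the route through $U$ and $U'$ would be almost open and would link the two hubs.

{\bf Part 4.} We determine $\alpha$, $\beta$ and $Z$.

By Part 3, neither $\alpha$ nor $\beta$ is one of the nodes $W_i$, $E_i$ or $F_i$. In particular, both are children of hubs. By Lemma \ref{lem:almost}, they are not children of linked hubs. So we may assume that, in $G_\sigma$, the only hub among the parents of $\alpha$ is a $K$-hub and the only one among the parents of $\beta$ is an $M$-hub. Then, $\alpha$ is $A$, some $P_i$, some $C_i$, or some $R_i$ with $i \in \sigma$. Likewise, $\beta$ is $B$, some $Q_i$ or some $D_i$.

Applying ($\ast$) to the edges $Q_i \ra P_{i-1}$ and $Q_1 \ra C_1$ shows that every $Q_i$ is in $Z$. So either $\beta=D_m$ for some $m$, or $\beta=B$, in which case we put $m=k$. In both cases, $D_1, \ldots, D_m \in \Gamma$. Applying ($\ast$) to $P_i \ra Q_{i-1}$ and $P_1 \ra D_1$ shows that every $P_i$ is in $Z$. Applying it to $C_i \ra D_i$ and $R_i \ra D_i$ shows that $C_i \in Z$ for all $i \leq m$, and that $R_i \in Z$ for all $i \leq m$ with $i \in \sigma$. Therefore, $\alpha$ is $A$, or it is $C_j$ or $R_j$ with $j>m$.

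Suppose that $\beta=D_m$. If $m<k$, then $C_{m+1} \in An_{G_\sigma}(\alpha) \subseteq \Gamma$. If $m=k$, then $A=\alpha \in \Gamma$. Applying ($\ast$) to $D_m \ra C_{m+1}$ or $D_k \ra A$ gives $\beta \in Z$, which is a contradiction.

Hence, $\beta=B$, $m=k$ and $\alpha=A$. Now, ($\ast$) applies to all the edges $D_i \ra C_{i+1}$ and to $D_k \ra A$, so every $D_i$ is in $Z$. Finally, $R_i \notin Z$ for $i \notin \sigma$ because, otherwise, $K_i \ra R_i \la M_i$ would link $K_i$ and $M_i$. We have now determined the membership in $Z$ of every observed node, and $Z=Z^\sigma$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{the:learning}}]
There are $6k+2(k-1)+2=8k$ observed nodes.

(i) Let the index of a node be its subscript, and let $A$ and $B$ have index $k$. Consider two observed nodes whose indices $j$ and $j'$ satisfy $j' \geq j+3$. Put $i=j+2$ and $Z=\{P_i,Q_i,D_{i-1}\}$. We claim that $Z$ separates the two nodes in $G_*$ and, thus, in its subgraphs $G_\sigma$.

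Suppose that there is a $Z$-open route between them. Its end nodes have neither index $i-1$ nor index $i$. By O2, it uses no directed edge into $W_{i-1}$ or $W_i$. Then, it does not visit $E_i$ or $F_i$, since these nodes could only occur as triplex. By O1, it uses no directed edge out of $P_i$, $Q_i$ or $D_{i-1}$. This excludes every edge between a node of index at most $i-1$ and a node of index at least $i$, which is a contradiction. So the indices of inseparable nodes differ by at most two. Five consecutive indices account for at most $42$ observed nodes, so the degree is at most $41$.

(ii) We first show that $A \ci_{G_\sigma} B | Z^\sigma$. Every observed node that has a child in $G_\sigma$ is in $Z^\sigma$. By O1, all the directed edges in a $Z^\sigma$-open route from $A$ to $B$ come out of hubs. Such a route starts with $A \la K_k$ and ends with $M_k \ra B$. So it has a subroute
\[
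K_i \ra U_1 - \ldots - U_m \la M_j,
\]
with $U_1, U_m \in Z^\sigma$ and $U_2, \ldots, U_{m-1} \notin Z^\sigma$. If $m=1$, then $U_1=R_i$ with $i \notin \sigma$, which is not in $Z^\sigma$. If $m>1$, then $U_1=P_i$ and $U_m=Q_i$, and $W_i \in Z^\sigma$ occurs between them. Either case is a contradiction.

Now, consider $G_*$ and any set $Z$ of observed nodes other than $A$ and $B$. If $R_k \in Z$, then $A \la K_k \ra R_k \la M_k \ra B$ is $Z$-open. Otherwise, $A \la K_k \ra R_k \ra D_k \la M_k \ra B$ is almost open, because $D_k$ is a parent of $A$. By Lemma \ref{lem:almost}, $A$ and $B$ are inseparable in $\I_*$.

(iii) Since $G_\sigma$ is a subgraph of $G_*$, we have $\I_* \subseteq \I_\sigma$. If $X \ci Y | Z$ is in $\I_\sigma \setminus \I_*$, then so is $\alpha \ci \beta | Z$ for some $\alpha \in X$ and $\beta \in Y$. Then, $Z=Z^\sigma$ by Lemma \ref{lem:secret}, and this set determines $\sigma$.

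Finally, consider an algorithm with error probability at most $\varepsilon$. Run it with the same random choices on $\I_*$ and on $\I_\sigma$. By (ii), the two answers differ with probability at least $1-2\varepsilon$. They can differ only if the run on $\I_*$ makes a test that distinguishes $\I_*$ from $\I_\sigma$. Summing over $\sigma$ and using (iii), the expected number of tests on $\I_*$ is at least $(1-2\varepsilon)2^k$. Taking $\varepsilon=0$ and $\varepsilon=1/3$ gives the two bounds.
\end{proof}

\end{document}
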